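# The Iteration Complexity of Multiband Deconvolution over All Parseval Filterbanks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiband robust deconvolution (Multi-RDCP) uses a Parseval filterbank to split an ill-conditioned problem into $J$ independent subproblems. This article determines how few iterations suffice when the filterbank may be adapted to the input and each subband may run any first-order (Krylov subspace) method in exact arithmetic. Let $\kappa$ be the dynamic range of the input power spectrum. Fix $J\ge2$ and a small relative accuracy, required for all observations and all regularization weights. Then the worst-case number of iterations is $\exp\sqrt{\gamma\log\kappa/\binom J2}$, up to a power of $\log\kappa$, where $\gamma\approx1.9194$ is an explicit constant. We prove both the upper and the lower bound, in a form that is uniform in the accuracy. By comparison, the SNAKE algorithm needs order $\kappa^{1/J}$ iterations with its best filterbank, and disjoint subbands need order $\kappa^{1/(2J)}$ with their best method.**

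***Index Terms*—Deconvolution, filterbanks, Krylov subspace methods, lower bounds, polynomial approximation.**

## I. Introduction

Gradient methods are slow to recover a kernel $\boldsymbol w$ from $\boldsymbol y\approx\boldsymbol w*\boldsymbol x$ when the power spectrum of $\boldsymbol x\in\mathbb R^N$ is uneven. The relevant quantity is the dynamic range

$$\kappa(\boldsymbol x)=\frac{\max_k|\hat{\boldsymbol x}[k]|^2}{\min\{|\hat{\boldsymbol x}[k]|^2:\hat{\boldsymbol x}[k]\ne0\}}.\tag{1}$$

Write $\ell=\log(1/\varepsilon)$. In the worst case over $\kappa(\boldsymbol x)\le\kappa$, the best first-order method takes order $\sqrt\kappa\,\ell$ steps to reduce the optimality gap by a factor $\varepsilon$ [2].

Nenov, Lostanlen, and Balazs [1] split the problem with a Parseval filterbank $(\boldsymbol\psi_j)_{j=0}^{J-1}$. Their algorithm, SNAKE, runs proximal gradient descent separately in each subband. They prove a linear rate of $1-1/\max_j\kappa(\boldsymbol\psi_j*\boldsymbol x)$ [1, Theorem III.6]. Sorting the frequencies into $J$ groups by magnitude thus gives $O(\kappa^{1/J}\ell)$ iterations, and acceleration gives $O(\kappa^{1/(2J)}\ell)$. We will see that the latter is optimal for disjoint subbands. Parseval filters may overlap, however, and this removes the polynomial dependence on $\kappa$.

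In this article, we optimize jointly over the filterbank and the first-order methods run in the subbands. Put

$$\gamma=\min_{g>1}\Big(1+\frac g{(g-1)^2}\Big)\log g\approx1.9194,\qquad \Lambda=\sqrt{(\log\ell)^2+\frac{\gamma\log\kappa}{\binom J2}}.\tag{2}$$

The main result (Theorem IV.4) is that, for fixed $J\ge2$, all $\kappa\ge2$, and all $\varepsilon\le e^{-3}$, the optimal worst-case number of iterations is

$$T_J(\kappa,\varepsilon)=e^{\Lambda+O(\log\Lambda)}.$$

As in [1], the accuracy is required for all observations and all regularization weights. Without regularization, the answer is $\min\{e^\Lambda,\varepsilon^{-1/(J-1)}\}$, to the same precision. The filters may have full length and may depend on $\boldsymbol x$ and $\varepsilon$, and arithmetic is exact. A weaker speedup, $O(\kappa^\alpha\ell)$ for any $\alpha>0$, holds with two channels even under a small fixed relative error in the spectrum (Proposition III.3).

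The mechanism is additive. A Parseval filterbank writes each value of the power spectrum as a sum of $J$ nonnegative terms. We round $J-1$ of them to finite sets, like digits, and leave the remainder in a short interval. Polynomials of low degree can be small on both kinds of set. The lower bound shows, through a potential function, that no other use of overlap does better.

Subband-dependent step sizes go back at least to [3]. For optimization, the closest earlier work is that of Kelner *et al.* [4], who treat spectra contained in a given union of intervals. They repeat short steps to repair the damage done by long ones, and we use this device in the form of growing root multiplicities. Their bounds allow a loss for each interval. Here the spectra are design variables and the number of intervals grows, so such a loss would change the leading term. For sumsets, Gorodetski, Luna, and Wood [5] construct a set $C$ of zero logarithmic capacity with $C+C=[0,2]$, using summands that take turns at being thick. This is a qualitative counterpart of our construction, without bounds on polynomial degrees.

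**Note.** Convolutions are circular, $\mathbf C_{\boldsymbol x}$ is the matrix of convolution with $\boldsymbol x$, and $[n]=\{0,\dots,n-1\}$. The Lebesgue measure of $E$ is $|E|$. Throughout, $J\ge2$, $\kappa\ge2$, and $\ell\ge3$, so that $\Lambda>\log3>1$. Implied constants depend only on $J$ unless stated otherwise. We fix a minimizer $g\approx2.82$ in (2).

## II. Subband first-order methods

**Definition II.1** ([1])**.** A family $\boldsymbol\Psi=(\boldsymbol\psi_j)_{j\in[J]}$ in $\mathbb R^N$ is a *Parseval filterbank* if $\sum_j|\hat{\boldsymbol\psi}_j[k]|^2=1$ for all $k$. For weights $\lambda_j\ge0$, the *Multi-RDCP cost* of $\mathbf W=(\boldsymbol w_j)_{j\in[J]}$ is $F_{\boldsymbol\Psi}(\mathbf W)=\sum_jF_j(\boldsymbol w_j)$, where

$$F_j(\boldsymbol w)=\tfrac12\|\boldsymbol w*\boldsymbol\psi_j*\boldsymbol x-\boldsymbol\psi_j*\boldsymbol y\|_2^2+\lambda_j\|\boldsymbol w\|_2 .$$

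The normalizing constants of [1] only rescale $\boldsymbol w_j$ and $\lambda_j$, so we omit them. The quadratic part of $F_j$ has gradient $\mathbf H_j\boldsymbol w-\boldsymbol b_j$, with $\mathbf H_j=\mathbf C_{\boldsymbol\psi_j*\boldsymbol x}^\top\mathbf C_{\boldsymbol\psi_j*\boldsymbol x}$ and $\boldsymbol b_j=\mathbf C_{\boldsymbol\psi_j*\boldsymbol x}^\top(\boldsymbol\psi_j*\boldsymbol y)$.

**Definition II.2.** A *subband first-order method* is a rule whose $T$-th iterate satisfies, for each $j$,

$$\boldsymbol w_j\in\operatorname{span}\{\boldsymbol b_j,\mathbf H_j\boldsymbol b_j,\dots,\mathbf H_j^{T-1}\boldsymbol b_j\}.\tag{3}$$

The coefficients may depend on all the data.

SNAKE is such a method, because it starts at zero and the proximal operator of the norm rescales its argument. So are its variants with momentum or variable step sizes, and conjugate gradients. Direct spectral division is outside this class.

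**Definition II.3.** Let $T(\boldsymbol x,\boldsymbol\Psi,\varepsilon)$ be the least $T$ such that, for all $\boldsymbol y$ and all $\lambda_j\ge0$, some $\mathbf W$ obeying (3) satisfies

$$F_{\boldsymbol\Psi}(\mathbf W)-F_{\boldsymbol\Psi}^*\le\varepsilon\big(F_{\boldsymbol\Psi}(\mathbf 0)-F_{\boldsymbol\Psi}^*\big),\tag{4}$$

where a star denotes the minimum. The *iteration complexity* of Multi-RDCP is

$$T_J(\kappa,\varepsilon)=\sup_{N,\ \kappa(\boldsymbol x)\le\kappa}\ \min_{\boldsymbol\Psi}\ T(\boldsymbol x,\boldsymbol\Psi,\varepsilon).$$

Define $T^0(\boldsymbol x,\boldsymbol\Psi,\varepsilon)$ and $T_J^0(\kappa,\varepsilon)$ in the same way with all $\lambda_j=0$.

Write $s[k]=|\hat{\boldsymbol x}[k]|^2$, and rescale $\boldsymbol x$ so that the nonzero values of $s$ lie in $[1,\kappa]$. The eigenvalues of $\mathbf H_j$ are $u_j[k]=|\hat{\boldsymbol\psi}_j[k]|^2s[k]$.

**Lemma II.4.** *The families $(u_j)$ that arise from Parseval filterbanks are exactly the families of even nonnegative sequences with $\sum_ju_j=s$.*

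*Proof.* Necessity follows from Definition II.1. Conversely, take $\hat{\boldsymbol\psi}_j=\sqrt{u_j/s}$ where $s>0$, and $\hat{\boldsymbol\psi}_j=J^{-1/2}$ elsewhere. ☐

A *residual polynomial* is a product $R(u)=\prod_\rho(1-u/\rho)$ over a finite multiset of positive roots. The next statement removes the algorithm from the problem. Its proof adapts two known ideas: the minimax description of worst-case Krylov convergence [6], and the use of shift invariance for regularized quadratics [7].

**Proposition II.5.** *We have $T(\boldsymbol x,\boldsymbol\Psi,\varepsilon)\le T$ if and only if there are residual polynomials $R_j$ of degree at most $T$ with*

$$R_j(u_j[k])^2\le\varepsilon\quad\text{whenever }u_j[k]>0.\tag{5}$$

*The same holds for $T^0(\boldsymbol x,\boldsymbol\Psi,\varepsilon)$, with (5) replaced by*

$$\textstyle\sum_ju_j[k]\,R_j(u_j[k])^2\le\varepsilon\,s[k]\quad\text{for all }k.\tag{6}$$

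*Proof.* Write $\boldsymbol w_j=p_j(\mathbf H_j)\boldsymbol b_j$ and $R_j(u)=1-up_j(u)$. Under (3), $R_j$ ranges over the real polynomials of degree at most $T$ with $R_j(0)=1$. If $\lambda_j=0$, then

$$F_j(\boldsymbol w_j)-F_j^*=\frac1{2N}\sum_{k:\,u_j[k]>0}\frac{u_j[k]}{s[k]}R_j(u_j[k])^2\,|\hat{\boldsymbol y}[k]|^2.\tag{7}$$

Summing over $j$ shows that (6) is sufficient.

For its necessity, normalize the initial gap to one. The weights $|\hat{\boldsymbol y}[k]|^2$ that occur in (7) then range over a simplex. The total gap is linear in these weights. It is convex in the values $R_j(u_j[k])$, which range over an affine space, and its maximum over the simplex is coercive in them. By the minimax theorem, one tuple $(R_j)$ serves every $\boldsymbol y$. Concentrating $\hat{\boldsymbol y}$ at $\pm k$ gives (6). Replacing each complex root by its modulus does not increase $|R_j|$ on $[0,\infty)$, so we may take the $R_j$ to be residual polynomials.

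For the necessity of (5), take $\lambda_j=0$ and $\lambda_i\ge\|\boldsymbol b_i\|_2$ for $i\ne j$. Then $\boldsymbol 0$ minimizes these $F_i$, and the same argument applies to channel $j$ alone.

Finally, assume (5) and drop the index $j$. Let $\boldsymbol w^*$ be a minimizer of $F$ in the range of $\mathbf H$. We may assume $\boldsymbol w^*\ne\boldsymbol 0$. With $\tau=\lambda/\|\boldsymbol w^*\|_2$, optimality reads $(\mathbf H+\tau)\boldsymbol w^*=\boldsymbol b$. The vector

$$\boldsymbol w=\boldsymbol w^*-R(\mathbf H)\boldsymbol w^*/R(-\tau)$$

satisfies (3), since $u+\tau$ divides $1-R(u)/R(-\tau)$. From $\lambda\|\boldsymbol w\|_2-\lambda\|\boldsymbol w^*\|_2\le\frac\tau2(\|\boldsymbol w\|_2^2-\|\boldsymbol w^*\|_2^2)$ we get

$$F(\boldsymbol w)-F^*\le\tfrac12\langle(\mathbf H+\tau)(\boldsymbol w-\boldsymbol w^*),\boldsymbol w-\boldsymbol w^*\rangle,$$

while $F(\boldsymbol 0)-F^*=\frac12\langle\mathbf H\boldsymbol w^*,\boldsymbol w^*\rangle$. At a positive eigenvalue $u$, the bound $|R(u)|\le\frac12$ forces $u\sum_\rho1/\rho\ge\frac12$. Hence $R(-\tau)^2\ge1+\tau/u$, and

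$$(u+\tau)R(u)^2/R(-\tau)^2\le\varepsilon u .$$

Summing over eigenvalues and channels gives (4). ☐

**Note.** For $\lambda_j=0$, the polynomial $R_j$ is realized by gradient descent with step sizes $1/\rho$. By Jensen's inequality, (6) also gives relative accuracy $\varepsilon$ in mean square error for the synthesized kernel $\sum_j\mathbf C_{\boldsymbol\psi_j}^\top\mathbf C_{\boldsymbol\psi_j}\boldsymbol w_j$.

Our hard inputs are *grid signals of mesh $\Delta$*. The values of their power spectrum run from $1$ to $\kappa$, with consecutive ratios at most $1+\Delta$. We first use them to show that neither overlap nor acceleration is enough by itself.

**Proposition II.6.** *(a) If the minimum in Definition II.3 is restricted to filters with disjoint frequency supports, the complexity is $\Theta(\kappa^{1/(2J)}\ell)$.*

*(b) If all Parseval filterbanks are allowed but $\mathbf W$ must be the iterate of SNAKE, the complexity is $\Theta(\kappa^{1/J}\ell)$ for $\kappa\ge(4J)^J$.*

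*Proof.* For the upper bounds, divide $[1,\kappa]$ into $J$ intervals of ratio $\kappa^{1/J}$. Use Chebyshev polynomials for (a) and the rate of [1] for (b). For the lower bounds, let $T$ be the complexity in question and take grid signals with $\Delta\to0$.

(a) The sets $\{u>0:R_j(u)^2\le\varepsilon\}$ cover the grid and have at most $JT$ components in total. One of them, $E$, therefore has $L=\int_Edu/u\ge J^{-1}\log\kappa-o(1)$. Following [8], consider

$$\zeta(z)=\tanh\Big(\frac14\int_E\frac{du}{u-z}\Big).$$

The integral has imaginary part in $(-\pi,\pi)$, so $|\zeta|<1$ off $E$. Also $\zeta(\infty)=0$. The maximum principle for $R_j\zeta^T$, evaluated at $0$, gives $\tanh(L/4)^T\le\sqrt\varepsilon$. Hence $T\ge\frac14(\kappa^{1/(2J)}-1)\ell$.

(b) With all $\lambda_j=0$, SNAKE has $R_j(u)=(1-u/L_j)^T$, where $L_j=\max_ku_j[k]$. These polynomials satisfy (6), by (7). So for each $k$, some $j$ has $u_j[k]\ge s[k]/(2J)$ and $R_j(u_j[k])^2\le2\varepsilon$. Thus $s[k]\in[\eta L_j,2JL_j]$, with $\eta=1-(2\varepsilon)^{1/(2T)}$. It follows that $\kappa\le(2J/\eta)^J$, and so $T\ge\kappa^{1/J}(\ell-\log2)/(8J)$. ☐

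## III. Construction of overlapping filterbanks

By Lemma II.4 and Proposition II.5, it suffices to find $J$ sets whose Minkowski sum contains $[1,\kappa]$, each with a residual polynomial that is small on it.

**Lemma III.1.** *Let $I$ be a compact interval of positive length, let $\rho>0$, and let $B_1,\dots,B_{J-1}$ be positive integers. There are arithmetic progressions $G_i$, with least term $\rho$ and $B_i$ terms, such that $I+G_1+\dots+G_{J-1}$ is the interval with left endpoint $\min I+(J-1)\rho$ and length $|I|\prod_iB_i$.*

*Proof.* Give $G_i$ the common difference $|I|B_1\cdots B_{i-1}$ and use induction on $i$. ☐

The channels take turns at carrying the interval $I$. A channel supplies few digits before its turn, because small roots make its polynomial large at later scales. After its turn it can supply many.

**Theorem III.2.** *We have $T_J(\kappa,\varepsilon)=O(\Lambda^3e^\Lambda)$ and $T_J^0(\kappa,\varepsilon)=O(\varepsilon^{-1/(J-1)}\log\kappa)$.*

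*Proof.* Let $n=\lceil(\Lambda-\log\ell)/\log g\rceil$. For $j\in[J]$, put

$$d_j=j\Lambda+(J-1-j)\log\ell,\qquad h_j=\frac{\log g}\gamma\,d_j,\qquad\omega_j=d_j-h_j .$$

Then $n=O(\Lambda)$ and $1\le d_j\le J\Lambda$. By (2),

$$\omega_j=\frac{g\,h_j}{(g-1)^2}=h_j\sum_{l\ge1}lg^{-l},\qquad n\sum_jh_j\ge\binom J2\frac{\Lambda^2-(\log\ell)^2}\gamma=\log\kappa.\tag{8}$$

Define scales by $\rho_{0,0}=1/J$, $\rho_{j,i+1}=e^{h_j}\rho_{j,i}$, and $\rho_{j+1,0}=\rho_{j,n}$. By (8), the *blocks* $[J\rho_{j,i},J\rho_{j,i+1}]$, for $j\in[J]$ and $i\in[n]$, cover $[1,\kappa]$.

In block $(j,i)$, assign to channel $j$ the interval

$$I_{j,i}=[(1-e^{-\omega_j})\rho_{j,i},\ \rho_{j,i}].$$

Assign to each channel $j'\ne j$ a progression from Lemma III.1 with least term $\rho_{j,i}$. It has $\lceil Je^\Lambda\rceil$ terms if $j'<j$, and $\lceil J\ell\rceil$ terms if $j'>j$. The sum of these $J$ sets is an interval with left endpoint in $[0,J\rho_{j,i}]$. Its length is at least $Je^{d_j}|I_{j,i}|=J\rho_{j,i+1}$, so it contains the block.

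Let $R_j$ have one root for each term of each progression assigned to channel $j$. Give it also a root of multiplicity $\lceil Mg^i\rceil$ at $\rho_{j,i}$ for each $i\in[n]$, where $M$ is chosen below. It remains to bound $R_j$ at a point $u\in I_{j,i}$.

Every root $\rho\ge\rho_{j,i}$ contributes a factor of modulus at most one. This covers all roots from later blocks. The progressions from earlier blocks supply $O(\Lambda\ell)$ roots. Each is at least $1/J$, so it contributes at most $J\rho_{j,i}=e^{O(\Lambda^2)}$. Their product is therefore at most $e^A$, with $A=O(\Lambda^3\ell)$. Including the multiple roots and using (8), we obtain

$$\begin{aligned}\log|R_j(u)|&\le A+h_j\sum_{l=1}^il\,(Mg^{i-l}+1)-\omega_jMg^i\\&\le A+h_jn^2-h_jM\sum_{l>i}lg^{i-l}\ \le\ A+h_jn^2-h_jM/g .\end{aligned}$$

A suitable $M=O(\Lambda^3\ell)$ makes this at most $-\ell/2$, which gives (5). Since $g^n\le ge^\Lambda/\ell$, the degree is $O(ne^\Lambda+Mg^n)=O(\Lambda^3e^\Lambda)$.

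For the second bound, consider each $X=2^i\in[1,\kappa]$. By Lemma III.1, $[X,2X]$ is covered by the sum of $[0,\varepsilon X]$ and $J-1$ progressions with least term $X/(J-1)$ and $\lceil\varepsilon^{-1/(J-1)}\rceil$ terms. Assign the interval to channel $0$, with $R_0=1$. Let the other polynomials vanish on their progressions. Then (6) holds. ☐

This construction relies on exactly repeated eigenvalues. The next statement shows that an arbitrarily small power of $\kappa$ is attainable without them.

**Proposition III.3.** *For each $\alpha>0$, there are $\xi,C>0$, depending only on $\alpha$, with the following property. Every $\boldsymbol x$ with $\kappa(\boldsymbol x)\le\kappa$ admits a two-channel Parseval filterbank $\boldsymbol\Psi$ such that*

$$T(\boldsymbol x',\boldsymbol\Psi,\varepsilon)\le C\kappa^\alpha\ell$$

*for all $\varepsilon\le e^{-3}$ and all $\boldsymbol x'$ with $(1-\xi)s\le|\hat{\boldsymbol x}'|^2\le(1+\xi)s$.*

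*Proof.* Choose an integer $B\ge8$ with $B^\alpha\ge4$. Put $D=2B^2$, $\xi=(2B)^{-2D}$, and $\rho_i=B^i/2$ for $0\le i\le\log_B\kappa$. Let $G_i$ consist of the multiples of $\rho_i/B$ in $[\rho_i,(2B-1)\rho_i]$. It has at most $D$ elements. Split each value $s\in[B^i,B^{i+1})$ as $u_0+u_1$, with $u_0\in[(1-1/B)\rho_i,\rho_i]$ and $u_1\in G_i$.

For channel $0$, put $P_i(u)=1-u/\rho_i$ and $A=B/2$. For channel $1$, put $P_i(u)=\prod_{\rho\in G_i}(1-u/\rho)$ and $A=(2B)^D$. A perturbed eigenvalue $u$ from block $i$ is at most $2\rho_i$ in channel $0$ and at most $2\rho_{i+1}$ in channel $1$. In both channels, bounding each factor gives

$$|P_i(u)|\le A^{-1},\qquad|P_{i-l}(u)|\le A^{2l},\qquad|P_{i+l}(u)|\le1\qquad(l\ge1).$$

Since $2\sum_{l\ge1}l4^{-l}=8/9$, the polynomial $R=\prod_iP_i^{4^i}$ satisfies $|R(u)|\le A^{-1/9}\le4^{-1/9}$. Its degree is at most $2D\kappa^\alpha$, and $R^{\lceil4\ell\rceil}$ satisfies (5). ☐

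## IV. A matching lower bound

The construction multiplies the root multiplicities by the same factor $g$ at every step. The first lemma will show that uneven growth cannot be cheaper. Put $\beta=1/(1+g)$.

**Lemma IV.1.** *There is an absolute constant $C_0$ such that, for all $a,b\ge0$, the numbers $P=(1-e^{-a})(e^b-1)$ and $\delta=\beta a+(1-\beta)b$ satisfy*

$$\frac P{1+P}\le\min\{\delta/\gamma,\ C_0\delta^2\}.$$

*Proof.* The second bound follows from $P\le a(e^b-1)$ when $\delta\le1$, and is trivial otherwise. The first bound says that

$$G(a,b)=a+gb-\gamma(1+g)\frac P{1+P}\ge0 .$$

On a segment $a+gb=\text{const}>0$, the function $P$ vanishes at both ends. It is thus largest at an interior critical point, where $e^a-1=g(1-e^{-b})$. Parametrize these points by $z=1-e^{-b}\in(0,1)$. There $G$ equals

$$D(z)=\log(1+gz)-g\log(1-z)-\frac{\gamma g(1+g)z^2}{1+(g-1)z}.$$

Differentiation gives

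$$D'(z)=g\big(2+(g-1)z\big)\left[\frac1{(1+gz)(1-z)}-\frac{\gamma(1+g)z}{(1+(g-1)z)^2}\right].$$

So $D'$ has the sign of the cubic

$$q(z)=(1+(g-1)z)^2-\gamma(1+g)z(1+gz)(1-z).$$

The value $z_*=1-1/g$ corresponds to $a=b=\log g$. By (2), $G(a,a)\ge0$, with equality at $a=\log g$. At that point, the derivatives of $G$ vanish both along the diagonal and along the segment. Hence $D(z_*)=D'(z_*)=0$.

As $D(0)=0$, Rolle's theorem gives a second root of $q$ in $(0,z_*)$. The third root is negative, because $q(0)=1$ and $q$ has positive leading coefficient. Thus $D$ increases from zero, decreases to $D(z_*)=0$, and increases again. So $D\ge0$. ☐

**Definition IV.2.** Fix $\ell_0,K\ge1$ and put $\mu=\ell_0/(3K)$. For a residual polynomial $R$ and $t\in[-K,K]$, let

$$V(t)=\mu(t+2K)+\sum_\rho\log(1+e^t/\rho),\qquad m(t)=V'(t)=\mu+\sum_\rho\frac1{1+\rho e^{-t}}.$$

The *potential* of $R$ is $\Phi=\beta\log m+(1-\beta)\log V$.

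All three functions are nondecreasing. Since $\log(1+z)\ge z/(1+z)$, we have $V\ge m\ge\mu$, and so $\log m\le\Phi\le\log V$. The first term of $V$ lies in $[\ell_0/3,\ell_0]$. The number of roots in $(0,e^t]$ is at most $2m(t)$.

We now show that the potential must grow wherever $R$ is small on a set of appreciable measure.

**Lemma IV.3.** *Let $c\ge1$, $d\le e^c$, and $\sigma\le t$. Assume that $t^-=\sigma-c$ and $t^+=t+2c$ lie in $[-K,K]$. Suppose that $|R|\le e^{-\ell_0}$ on a measurable set $A\subset[e^{\sigma-1},e^\sigma]$ with $|A|\ge e^{t-d}$. Then, with an absolute constant $C$,*

$$\ell_0\le3(d+C)\deg R,\qquad\gamma\,(t^+-t^-)\le(d+Cc)\big(\Phi(t^+)-\Phi(t^-)\big).\tag{9}$$

*Proof.* Put $\omega=d-(t-\sigma)$. Then $|A|\ge e^{\sigma-\omega}$, so $0<\omega\le d$. For $u\in A$,

$$V(t^-)\le\ell_0+\sum_\rho\log(1+u/\rho)\le\sum_\rho\log\frac{u+\rho}{|u-\rho|}.\tag{10}$$

We average (10) over $A$. A root $\rho=e^{\sigma+v}$ contributes

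$$m_\rho=\frac{\sinh c}{\cosh c+\cosh v}$$

to $m(\sigma+c)-m(t^-)$, and we compare its averaged term with $m_\rho$.

Suppose first that $|v|\le2$. Among sets of a given measure, the mean of $-\log|u-\rho|$ is largest on the interval centered at $\rho$. The averaged term is therefore at most

$$\sigma+\log(1+e^2)+1-\log(|A|/2)\le\omega+4 .$$

Also $1/m_\rho=1+O(e^{-c})$ and $\omega\le e^c$, so this is at most $(\omega+O(1))m_\rho$.

If $|v|>2$, the term is $O(e^{-|v|})$ throughout $A$. This is $O(m_\rho)$, since $m_\rho\ge\tanh(1)/(2\cosh v)$. Summing over the roots gives, for an absolute constant $C_1$,

$$V(t^-)\le(\omega+C_1)\big(m(\sigma+c)-m(t^-)\big).\tag{11}$$

The first part of (9) follows.

For the second part, put

$$a=\log\frac{m(\sigma+c)}{m(t^-)},\qquad b=\log\frac{V(t^+)}{V(t^-)},\qquad h=t^+-(\sigma+c)\ge c .$$

Since $m$ is nondecreasing, $V(t^+)-V(t^-)\ge h\,m(\sigma+c)$. With (11), this gives $(1-e^{-a})(e^b-1)\ge h/(\omega+C_1)$. The increment $\delta=\Phi(t^+)-\Phi(t^-)$ is at least $\beta a+(1-\beta)b$. Lemma IV.1 now yields

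$$h\le d'\min\{\delta/\gamma,\ C_0\delta^2\},\qquad d'=\omega+C_1+h=d+c+C_1 .$$

Note that $t^+-t^-=h+2c\le3h$. If $\delta\le1/(3\gamma C_0)$, the quadratic bound gives $\gamma(t^+-t^-)\le d'\delta$. Otherwise, the linear bound gives $\gamma(t^+-t^-)\le(d'+6\gamma^2C_0c)\delta$. ☐

In the application, $d$ is roughly the sum of the potentials of the other channels. The right side of (9) is then bounded by an increment of the sum of pairwise products of potentials. This is the source of the factor $\binom J2$.

**Theorem IV.4.** *Fix $J\ge2$. Uniformly over $\kappa\ge2$ and $0<\varepsilon\le e^{-3}$, with $\Lambda$ as in (2),*

$$\log T_J(\kappa,\varepsilon)=\Lambda+O(\log\Lambda),\tag{12}$$

$$\log T_J^0(\kappa,\varepsilon)=\min\Big\{\Lambda,\ \frac\ell{J-1}\Big\}+O(\log\Lambda).\tag{13}$$

*Proof.* The upper bounds follow from Theorem III.2, since $T_J^0\le T_J$ and $\log\kappa=O(\Lambda^2)$. For the lower bounds, let $T\ge1$ be either complexity. We may assume that $\Lambda$ is large in terms of $J$ and that $T\le e^\Lambda$.

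*Step 1: a covering condition.* Take a grid signal of mesh $\Delta=1/(8(T+1)^J)$, an optimal filterbank for it, and the polynomials $R_j$ of Proposition II.5. Put $\theta=1/(8J(T+1)^{J-1})$. We arrange that

$$u_j[k]>\theta s[k]\ \Longrightarrow\ |R_j(u_j[k])|\le e^{-\ell_0},\qquad\text{where }1\le\ell_0\le\ell=O(\Lambda\ell_0).\tag{14}$$

For $T_J$, take $\ell_0=\ell/2$. For $T_J^0$, inequality (6) gives the implication with $\ell_0=\frac12\log(\theta/\varepsilon)$. If this number is less than one, then $\log T\ge\ell/(J-1)-O(1)$ and (13) is proved. Otherwise $\ell=2\ell_0+O(\Lambda)=O(\Lambda\ell_0)$, as required.

Deleting roots smaller than $\theta/2$ does not increase $|R_j|$ on $[\theta,\infty)$, so we assume that there are none. Let $E_j=\{u>0:|R_j(u)|\le e^{-\ell_0}\}$. Since $\log|R_j|$ is concave on every interval free of roots, each component of $E_j$ contains a root.

*Step 2: one channel has large measure.* Let $X=e^t\in[2,\kappa]$. The set

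$$Z_j=[0,\theta X]\cup(E_j\cap[0,X])$$

has $\nu_j$ components. Here $\nu_j\le T+1$, and $\nu_j$ exceeds the number of roots of $R_j$ in $(0,X]$ by at most two.

By (14), the sum $Z=Z_0+\dots+Z_{J-1}$ contains every grid value in $[X/2,X]$. It is a union of at most $(T+1)^J$ intervals, and each gap that it leaves in $[X/2,X]$ has length at most $\Delta X$. Thus $|Z|\ge X/4$. Adding the lengths of these intervals gives

$$X/4\le\sum_j|Z_j|\prod_{i\ne j}\nu_i .$$

Hence some $j$ has $|Z_j|\ge2X/\nu$, where $\nu=8J\prod_{i\ne j}\nu_i\le1/\theta$. For this $j$, we have $|E_j\cap[X/\nu,X]|\ge X/\nu$. Cover $[X/\nu,X]$ by $\lceil\log\nu\rceil$ intervals of ratio $e$. We find $\sigma\in[\log\theta,t]$ such that

$$|E_j\cap[e^{\sigma-1},e^\sigma]|\ge e^{t-d},\qquad d=\log\nu+\log\lceil\log\nu\rceil=O(\Lambda).\tag{15}$$

*Step 3: summation over scales.* Put $c=2\log\Lambda$ and $K=\log(\kappa/\theta)+2c=O(\Lambda^2)$. Let $V_i,m_i,\Phi_i$ be the functions of Definition IV.2 for $R_i$.

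Start at $t_0=\log\kappa+2c$. As long as $t_r\ge\log2+2c$, apply Step 2 with $t=t_r-2c$ and set $t_{r+1}=\sigma-c$. Each step descends by at least $3c$ and stays in $[-K,K]$. The process ends after $p\ge1$ steps, with $t_0-t_p\ge\log(\kappa/2)$. Since $d\le\Lambda^2=e^c$, Lemma IV.3 applies at each step, with $t^+=t_r$ and $t^-=t_{r+1}$.

Using $m_i\ge1/(3K)$, we have $\nu_i\le2m_i(t)+2\le(2+6K)m_i(t_r)$. By (15),

$$d+Cc\le\sum_{i\ne j}\Phi_i(t_r)+O(\log\Lambda).$$

Choose $B=O(\log\Lambda)$, the same for all steps, which exceeds both this error term and $\log(3K)$. The functions $\phi_i=\Phi_i+B$ are nondecreasing and satisfy $\phi_i\ge\log\ell_0\ge0$. With $U=\sum_{i<i'}\phi_i\phi_{i'}$, inequality (9) gives

$$\gamma(t_r-t_{r+1})\le\big(\phi_j(t_r)-\phi_j(t_{r+1})\big)\sum_{i\ne j}\phi_i(t_r)\le U(t_r)-U(t_{r+1}).$$

The right side does not depend on which channel $j$ was selected, so it telescopes:

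$$\gamma\log(\kappa/2)\le\binom J2\Big(\max_i\phi_i(t_0)^2-(\log\ell_0)^2\Big).\tag{16}$$

The first part of (9) gives $\ell_0=O(\Lambda T)$. As all roots are at least $\theta/2$,

$$V_i(t_0)\le\ell_0+T\log(1+2e^{t_0}/\theta)=O(\Lambda^2T).$$

Therefore $\phi_i(t_0)\le\log T+O(\log\Lambda)$. By (14) and $\log\ell\le\Lambda$, we also have $(\log\ell_0)^2\ge(\log\ell)^2-O(\Lambda\log\Lambda)$. Substituting into (16) yields

$$\big(\log T+O(\log\Lambda)\big)^2\ge\Lambda^2-O(\Lambda\log\Lambda),$$

and so $\log T\ge\Lambda-O(\log\Lambda)$. ☐

**Note.** Multiplying $\boldsymbol y$ by a large factor has the same effect on (4) as dividing the $\lambda_j$ by that factor. For any fixed positive weights, the complexity therefore lies between $T_J^0$ and $T_J$. Estimates (12) and (13) agree when $\ell\ge(J-1)\Lambda$, which holds if $\varepsilon\le1/\kappa$ and $\kappa$ is large.

## V. Conclusion

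For any fixed number $J\ge2$ of channels, we have determined the iteration complexity of Multi-RDCP over all Parseval filterbanks and all subband first-order methods, up to a power of $\Lambda$. SNAKE and disjoint subbands both need a power of the dynamic range. Overlap combined with acceleration needs only $\exp\sqrt{\gamma\log\kappa/\binom J2}$ iterations at fixed accuracy, up to logarithmic factors, and the constant $\gamma$ cannot be lowered.

These results concern the speed of optimization. The filterbank also defines the regularizer, and we have not studied how the adapted filters affect the quality of denoising. The exact power of $\Lambda$, and the case where $J$ grows with $\kappa$, are not settled here.
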